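\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\bar x}

\begin{document}

\title{An Erd\H{o}s--Feller--Kolmogorov--Petrowsky test for estimation in exponential families and its relation to the concentration of the prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider i.i.d.\ observations from a regular exponential family of any finite dimension, and a boundary $\psi(n)^2=2\ln\ln n+O(\ln\ln\ln n)$ with the usual monotonicity. For every compactly supported prior we give a necessary and sufficient condition for the existence of an estimator whose standardized error is almost surely at most $\psi(n)/\sqrt n$ for all large $n$. For one-parameter families the condition is explicit, in terms of Hellinger affinities between the prior and its translates. If the prior on the line is Ahlfors regular of dimension $\alpha\in(0,1]$, the classical critical coefficient $3$ of $\ln\ln\ln n$ becomes $1+2\alpha$. We also find the largest Hausdorff dimension of a set of real parameters on which a given coefficient is attainable. Finally, in the coin-tossing game with such a regular prior, the critical coefficient for bounds forced by Bayesian mixtures of constant-proportion strategies is $2+\alpha$. These mixtures are therefore suboptimal when $\alpha<1$.
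\end{abstract}

\section{Introduction}

Toss a coin with success probability $p$ and let $\bx_n$ be the frequency of successes. Write $\ln_2=\ln\ln$, $\ln_3=\ln\ln\ln$ and
\begin{equation}\label{eq:psi-kappa}
\psi_{(\kappa)}(\lambda)=\sqrt{2\ln_2\lambda+\kappa\ln_3\lambda},\qquad
I_\beta(\psi)=\int^\infty\psi(\lambda)^\beta e^{-\psi(\lambda)^2/2}\,\frac{d\lambda}{\lambda}.
\end{equation}
By the Erd\H{o}s--Feller--Kolmogorov--Petrowsky (EFKP) law of the iterated logarithm \cite{Erdos,Feller}, for increasing $\psi$ the inequality
\[
\frac{|\bx_n-p|}{\sqrt{p(1-p)}}\le\frac{\psi(n)}{\sqrt n}
\]
holds almost surely for all large $n$ if and only if $I_1(\psi)<\infty$. For $\psi_{(\kappa)}$ this means $\kappa>3$. Sato, Miyabe and Takemura \cite{SMT} identified $I_1(\psi)$ with the total mass of a prior on betting proportions. They deduced that every increasing upper-class function is witnessed by a Bayesian strategy of Skeptic.

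The frequency is only one way of recovering $p$ from the tosses. We ask which almost sure rates are possible when \emph{any} estimator may be used and the parameter is drawn from a given, possibly singular, prior $\mu$. We also ask whether Bayesian strategies still witness all the possible rates.

We work with regular exponential families and compactly supported priors, and measure the error by the square root of twice the Kullback--Leibler divergence. Throughout, $\psi$ is increasing, $\psi(\lambda)/\sqrt\lambda$ is decreasing, and $\psi^2=2\ln_2+O(\ln_3)$. Let $R_\mu(n)$ be the least probability, under $\mu$, of an error larger than $\psi(n)/\sqrt n$ at the fixed sample size $n$. Our main result, Theorem \ref{thm:main}, holds in any finite dimension. It says that the rate $\psi(n)/\sqrt n$ is attainable almost surely if and only if
\[
\sum_n\frac{\psi(n)^2}{n}R_{\mu'}(n)<\infty
\quad\text{for some prior $\mu'$ equivalent to $\mu$.}
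\]
No density or other regularity is required of $\mu$.

For one-parameter families Theorem \ref{thm:affinity} turns this into a series involving only $\psi$ and the masses that the prior gives to short intervals. For an Ahlfors $\alpha$-regular prior the test becomes $I_{2\alpha-1}(\psi)<\infty$ (Theorem \ref{thm:regular}). Thus the classical coefficient $3$ is one plus twice the dimension of the parameter set. For $1\le\kappa\le3$, the largest Hausdorff dimension of a set of real parameters on which one estimator attains $\psi_{(\kappa)}$ is $(\kappa-1)/2$ (Theorem \ref{thm:dimension}).

The second question has a negative answer. In coin tossing with an $\alpha$-regular prior, the exact test for bounds forced by Bayesian strategies is $I_\alpha(\psi)<\infty$ (Theorem \ref{thm:bayes}). There are therefore three thresholds, which coincide only for $\alpha=1$.
\begin{center}
\begin{tabular}{l|c|c}
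 & integral test & condition for $\psi_{(\kappa)}$\\ \hline
the frequency $\bx_n$ (classical) & $I_1(\psi)<\infty$ & $\kappa>3$\\
best estimator, Bayesian Skeptic & $I_\alpha(\psi)<\infty$ & $\kappa>2+\alpha$\\
best estimator, unrestricted Skeptic & $I_{2\alpha-1}(\psi)<\infty$ & $\kappa>1+2\alpha$
\end{tabular}
\end{center}

The closest earlier lower bound for arbitrary estimators is that of Duchi and Haque \cite{DH}. Using a Cantor set of parameters, they showed that a time-uniform error bound must exceed a constant multiple of $\sqrt{\ln_2n/n}$ infinitely often. Related lower bounds are due to Farrell \cite{Farrell} and to Kirichenko and Gr\"unwald \cite{KG}. These results concern the leading term, whereas the dimension of the parameter set appears in the next one. Theorem \ref{thm:dimension} is an almost sure, quantitative counterpart of Le Cam's theorem \cite{LeCam} that superefficiency is confined to null sets. On the betting side, the use of mixtures for iterated-logarithm bounds is developed in Robbins \cite{Robbins}. Sasai, Miyabe and Takemura \cite{Sasai} proved both halves of the EFKP law game-theoretically for self-normalized sums. Agrawal and Ramdas \cite{AR} and Orabona \cite{Orabona} study how the prior on bets affects regret and expected rejection time.

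Monotonicity is always meant in the weak sense, and ``a.a.'' means for all but finitely many $n$. The letter $\mu$ denotes a prior on the parameter, and $\pi$ a prior on Skeptic's bets.

The paper is arranged as follows. Section \ref{sec:setting} describes the game and the statistical model. Section \ref{sec:prelim} contains three lemmas, from which Section \ref{sec:main} derives the general test. Section \ref{sec:line} evaluates the test for one-parameter families. Section \ref{sec:bayes} treats Bayesian strategies, and Section \ref{sec:disc} lists the questions left open.

\section{The estimation game and the Bayesian strategy}\label{sec:setting}

The basic example is the following game.
\begin{quote}
{\sc The Coin-Tossing Game with an Estimator}\\
\textbf{Parameter}: a price $p\in(0,1)$, hidden from Estimator\\
\textbf{Players}: Skeptic, Reality, Estimator\\
\textbf{Protocol}:\\
\hspace*{5mm}$\cK_0=1$.\\
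\hspace*{5mm}FOR $n=1,2,\ldots$:\\
\hspace*{10mm}Skeptic announces $M_n\in\R$.\\
\hspace*{10mm}Reality announces $x_n\in\{0,1\}$.\\
\hspace*{10mm}Estimator announces $T_n=T_n(x_1,\dots,x_n)$.\\
\hspace*{10mm}$\cK_n=\cK_{n-1}+M_n(x_n-p)$.
\end{quote}
A strategy of Skeptic \emph{weakly forces} an event if its capital is always nonnegative and is unbounded on every path outside the event. By Ville's theorem, a Borel event can be weakly forced if and only if it has probability one for independent tosses with success probability $p$ \cite[Chapter 8]{SV}.

Let $S_n=x_1+\dots+x_n$, $\bx_n=S_n/n$, and let $\kl(\cdot,\cdot)$ be the Kullback--Leibler divergence between Bernoulli laws. We index the constant-proportion strategy $M_n=\epsilon\cK_{n-1}$ by $\eta=p+\epsilon p(1-p)\in[0,1]$. Its capital is
\begin{equation}\label{eq:constant}
e_n(\eta)=\Big(\frac{\eta}{p}\Big)^{S_n}\Big(\frac{1-\eta}{1-p}\Big)^{n-S_n}
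=\exp\big(n\,\kl(\bx_n,p)-n\,\kl(\bx_n,\eta)\big).
\end{equation}
A \emph{Bayesian strategy} has capital $\cK_n^\pi=\int e_n(\eta)\pi(d\eta)$, where $\pi$ is any probability measure on $[0,1]$. It may depend on $p$ and may bet in both directions.

Until Section \ref{sec:bayes} we work in a more general model. The observations $x_1,x_2,\ldots\in\R^d$ are i.i.d.\ with law
\[
P_\theta(dx)=\exp(\theta\cdot x-\varphi(\theta))\,P_*(dx),\qquad\theta\in\Theta.
\]
The family is regular: the natural parameter space $\Theta\subset\R^d$ is open and $\Sigma_\theta=\nabla^2\varphi(\theta)$ is positive definite. The mean is $p(\theta)=\nabla\varphi(\theta)$. The error of an estimate $a\in\Theta$ is
\[
\rho(\theta,a)=\sqrt{2\,\mathrm{KL}(P_\theta\|P_a)}
=\sqrt{2\big(\varphi(a)-\varphi(\theta)-(a-\theta)\cdot p(\theta)\big)}.
\]
For a normal mean with identity covariance this is $|a-\theta|$. For a coin it is the usual standardized error, up to a factor $1+O(|a-\theta|)$. Note that $\rho(\theta,a)^2$ is convex in $a$.

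\begin{assumption}\label{ass}
For large $\lambda$, the function $\psi(\lambda)$ is positive and increasing, $\psi(\lambda)/\sqrt\lambda$ is decreasing, and $\psi(\lambda)^2=2\ln_2\lambda+O(\ln_3\lambda)$.
\end{assumption}

This assumption is in force throughout. Put $r_n=\psi(n)/\sqrt n$. An \emph{estimator} is a sequence $T$ of Borel maps $T_n:(\R^d)^n\to\Theta$. It \emph{errs} for $\theta$ at time $n$ if $\rho(\theta,T_n)>r_n$.

\begin{definition}
Let $W_\theta(T)=\{\rho(\theta,T_n)\le r_n\ \text{a.a.}\}$. We say that $T$ \emph{attains} $\psi$ at $\theta$ if $P_\theta(W_\theta(T))=1$, and that it \emph{misses} $\psi$ at $\theta$ if $P_\theta(W_\theta(T))=0$.
\end{definition}

In the coin-tossing game, $T$ attains $\psi$ exactly when Skeptic can weakly force $W_\theta(T)$.

Fix a compact set $K\subset\Theta$. A \emph{prior} is a finite Borel measure $\mu$ on $K$. Define
\begin{equation}\label{eq:J}
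R_\mu(n)=\inf_{T_n}\int P_\theta\big(\rho(\theta,T_n)>r_n\big)\,\mu(d\theta),
\qquad J(\mu)=\sum_n\frac{\psi(n)^2}{n}R_\mu(n).
\end{equation}
Both quantities are increasing and homogeneous in $\mu$, so we always take $\mu(K)\le1$. All series start at a sufficiently large index. The positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, may change from line to line. Unless stated otherwise they depend only on the family, $K$ and $\psi$.

\section{Preliminary results}\label{sec:prelim}

Write $L_n=\ln_2n$, $\varepsilon_n=(\ln n)^{-1.1}$ and $\|v\|_\theta^2=v^\top\Sigma_\theta^{-1}v$. The multivariate Berry--Esseen theorem \cite{Bentkus} gives
\begin{equation}\label{eq:BE}
\big|P_\theta(\bx_n\in A)-N(p(\theta),\Sigma_\theta/n)(A)\big|\le Cn^{-1/2}
\end{equation}
for all $\theta\in K$ and all convex Borel sets $A$.

Partition $\R^d$ into a grid of cubes of side $(nL_n)^{-1/2}$, the \emph{cells of time $n$}. A cell $Q$ with center $z_Q$ is \emph{near} $\theta$ if $\|z_Q-p(\theta)\|_\theta\le1.1r_n$. It is \emph{outer} for $\theta$ if
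\[
0.2r_n\le\|z_Q-p(\theta)\|_\theta\le1.1r_n .
\]
Each $\theta\in K$ has $O(L_n^d)$ near cells.

\begin{lemma}\label{lem:cells}
Let $n$ be large, $\theta\in K$ and $(1-4/L_n)n\le n'\le n$. For the cells of time $n$ the following hold.
\begin{enumerate}
\item[(a)] The $P_\theta$-probability that $\bx_{n'}$ lies in no cell near $\theta$ is at most $\varepsilon_n$.
\item[(b)] If $Q$ is near $\theta$, then $P_\theta(\bx_{n'}\in Q)\asymp L_n^{-d/2}\exp(-n\|z_Q-p(\theta)\|_\theta^2/2)$. The same is true of the approximating normal probability.
\item[(c)] If $Q$ is near both $\theta$ and $\theta'\in K$, the conditional laws of $(x_1,\dots,x_n)$ given $\bx_n\in Q$ under $P_\theta$ and $P_{\theta'}$ have a density ratio between $c$ and $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
The event in (a) implies $\|\bx_{n'}-p(\theta)\|_\theta>1.09r_n$. By \eqref{eq:BE} its probability is at most $(\ln n)^{-1.09^2+o(1)}\le\varepsilon_n$.

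In (b), the exponent of the normal density varies by $O(nr_n(nL_n)^{-1/2})=O(1)$ over $Q$. It changes by $O(\psi(n)^2/L_n)=O(1)$ when $n'$ is replaced by $n$. The normal probability therefore has the stated order. It exceeds $(\ln n)^{-2}$, so the error in \eqref{eq:BE} is negligible.

In (c) we have $|\theta-\theta'|\le Cr_n$. Up to an additive constant the log-likelihood ratio is $n(\theta-\theta')\cdot\bx_n$, which varies by $O(1)$ over $Q$.
\end{proof}

Different estimators err on different events. The next lemma constructs one weighted event whose probability is comparable to the Bayes risk, up to $\varepsilon_n$, and on a fixed fraction of which \emph{every} estimator errs.

\begin{lemma}\label{lem:witness}
For every large $n$ and every prior $\mu$ there are Borel functions $f_Q:K\to[0,1]$, indexed by the cells of time $n$, with $f_Q(\theta)=0$ unless $Q$ is outer for $\theta$, that have the following properties. Put $q(\theta)=\sum_Qf_Q(\theta)P_\theta(\bx_n\in Q)$.
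\begin{enumerate}
\item[(a)] Every estimator satisfies
\[
\int\sum_Qf_Q(\theta)\,P_\theta\big(\bx_n\in Q,\ \rho(\theta,T_n)>r_n\big)\,\mu(d\theta)\ge c\int q\,d\mu .
\]
In particular $\int q\,d\mu\le CR_\mu(n)$.
\item[(b)] For $(1-4/L_n)n\le n'\le n$ there is a function $U$ of $\bx_{n'}$ such that
\[
\int P_\theta\big(\rho(\theta,U)>r_n\big)\,\mu(d\theta)\le C\int q\,d\mu+\varepsilon_n .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Only the finitely many cells near some point of $K$ matter. Fix one and let
\[
\nu_Q(d\theta)=\one\{Q\text{ is outer for }\theta\}\,P_\theta(\bx_n\in Q)\,\mu(d\theta),
\qquad A_\theta=\{a:\rho(\theta,a)\le r_n\}.
\]
For large $n$ the sets $A_\theta$ are convex and $\{(\theta,a):\theta\in K,\ a\in A_\theta\}$ is compact. Hence
\[
\mathcal O=\{(\theta_0,\dots,\theta_d)\in K^{d+1}:A_{\theta_0}\cap\dots\cap A_{\theta_d}=\emptyset\}
\]
is open in $K^{d+1}$.

Call a measure on $\mathcal O$ feasible if the sum of its $d+1$ marginals is at most $\nu_Q$. Starting from zero, repeatedly add a measure that preserves feasibility and has at least half of the largest mass that could be added. The added masses tend to zero. The total is therefore a feasible measure $\gamma$ to which nothing can be added. Write the sum of its marginals as $f_Q\nu_Q$, with $0\le f_Q\le1$ and $f_Q=0$ where $Q$ is not outer.

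Let $\nu'=(1-f_Q)\nu_Q$. Then $(\nu')^{\otimes(d+1)}(\mathcal O)=0$, since otherwise a small multiple of the restriction of this product measure to $\mathcal O$ could be added to $\gamma$. As $\mathcal O$ is open, any $d+1$ of the sets $A_\theta$ with $\theta\in\operatorname{supp}\nu'$ intersect. By Helly's theorem they all contain one point $a_Q$. Thus
\begin{equation}\label{eq:helly1}
\one\{a_Q\notin A_\theta\}\le f_Q(\theta)\qquad\nu_Q\text{-a.e.}
\end{equation}
On the other hand, for any $a$, every tuple in $\mathcal O$ has a coordinate $\theta$ with $a\notin A_\theta$. Hence
\begin{equation}\label{eq:helly2}
\int\one\{a\notin A_\theta\}f_Q\,d\nu_Q\ge\gamma(\mathcal O)=\frac1{d+1}\int f_Q\,d\nu_Q .
\end{equation}

To prove (a), use Lemma \ref{lem:cells}(c) to replace the conditional law of the sample given $\bx_n\in Q$ by one that does not depend on $\theta$. This costs a constant factor. Then apply Fubini's theorem and \eqref{eq:helly2} with $a=T_n$, and sum over $Q$.

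For (b) we first replace $a_Q$ by a point $a_Q'$ with the following property: if $Q$ is near $\theta$, and either $a_Q\in A_\theta$ or $Q$ is not outer for $\theta$, then $a'_Q\in A_\theta$. Let $p(\xi)=z_Q$ and use the Euclidean norm $|u|_*=(u^\top\Sigma_\xi u)^{1/2}/r_n$. Uniformly for parameters within $O(r_n)$ of $\xi$,
\[
\rho(\theta,a)/r_n=|\theta-a|_*+o(1),\qquad\|z_Q-p(\theta)\|_\theta/r_n=|\theta-\xi|_*+o(1).
\]
If $|a_Q-\xi|_*\le0.7$, put $a'_Q=a_Q$. Otherwise let $\bar a$ be the projection of $a_Q$ on the ball $|\cdot-\,\xi|_*\le1.4$ and put $a'_Q=(\bar a+\xi)/2$. In both cases $|a'_Q-\xi|_*\le0.7$, so $|\theta-a'_Q|_*\le0.9+o(1)$ when $Q$ is near but not outer. In the second case, suppose that $Q$ is near $\theta$ and $a_Q\in A_\theta$. Then $|\theta-\bar a|_*\le1+o(1)$, and the parallelogram identity gives
\[
|\theta-a'_Q|_*^2\le\frac{1+1.1^2}{2}-\frac{0.7^2}{4}+o(1)=0.9825+o(1).
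\]
So $a'_Q$ has the required property.

Put $U=a'_Q$ when $\bx_{n'}\in Q$, with an arbitrary value on the remaining cells. If $\rho(\theta,U)>r_n$, then either the cell of $\bx_{n'}$ is not near $\theta$, or it is outer and $a_Q\notin A_\theta$. Now (b) follows from \eqref{eq:helly1} and Lemma \ref{lem:cells}(a),(b).
\end{proof}

Following Erd\H{o}s \cite{Erdos}, we look at the times
\[
t_{b+1}=\lceil t_b(1+1/L_{t_b})\rceil ,
\]
with $t_1$ large and fixed. They satisfy
\begin{equation}\label{eq:times}
\sum_{t_b\le n<t_{b+1}}\frac{\psi(n)^2}{n}\asymp1,\qquad
\sum_b\varepsilon_{t_b}\asymp\sum_n\frac{L_n\varepsilon_n}{n}<\infty .
\end{equation}

The events of Lemma \ref{lem:witness} have no particular shape. We control their correlations by Nelson's hypercontractive inequality \cite{Nelson}, in the following form. If $X,X'$ are jointly normal standard vectors in $\R^d$ with cross-covariance $\tau I$, $0\le\tau\le1$, then $E[f(X)g(X')]\le\|f\|_{1+\tau}\|g\|_{1+\tau}$. For $f,g$ with values in $[0,1]$ it follows that
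\begin{equation}\label{eq:nelson}
E[f(X)g(X')]\le\big(Ef(X)\,Eg(X')\big)^{1/(1+\tau)} .
\end{equation}

\begin{lemma}\label{lem:second}
Fix $\theta\in K$. Let $Y_b=\sum_Qy_{b,Q}\one\{\bx_{t_b}\in Q\}$, where $y_{b,Q}\in[0,1]$ and $Q$ runs over the cells of time $t_b$ that are outer for $\theta$. If $\sum_bE_\theta Y_b\le2$, then $E_\theta(\sum_bY_b)^2\le C$.
\end{lemma}

\begin{proof}
Put $q_b=E_\theta Y_b$. The diagonal terms contribute at most $2$. Let $b<b'$, $s=t_b$, $t=t_{b'}$ and $L=L_t$.

Suppose first that $t\ge sL^2$. On $\{Y_b>0\}$ we have $s|\bx_s-p(\theta)|\le C\sqrt{t/L}$. Given the first $s$ observations, the event $\bx_t\in Q$ then requires the mean of the other $t-s$ to lie in a cube obtained from $Q$ by a shift of size $O((tL)^{-1/2})$ and a dilation about $p(\theta)$ by $1+O(L^{-2})$. By the computation in Lemma \ref{lem:cells}(b), this has probability at most $CP_\theta(\bx_t\in Q)$. Hence $E_\theta Y_bY_{b'}\le Cq_bq_{b'}$, and the sum over these pairs is bounded.

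Suppose next that $t<sL^2$. Then $L_s\sim L$, and each of the two indices has $O(L\ln L)$ partners of this kind. For a pair of cells, apply \eqref{eq:BE} first to the last $t-s\ge s/L$ observations and then to the first $s$. In the second step the relevant set is an intersection of two cubes. There are $O(L^{2d})$ pairs of cells, so
\[
E_\theta Y_bY_{b'}\le E\tilde Y_b\tilde Y_{b'}+Cs^{-1/4},
\]
where the tilde indicates observations with law $N(p(\theta),\Sigma_\theta)$.

By Lemma \ref{lem:cells}(b), $E\tilde Y_b\le Cq_b$. Since only outer cells occur, also $E\tilde Y_b\le e^{-cL}$. The same bounds hold for $b'$. Apply \eqref{eq:nelson} with $\tau=\sqrt{s/t}$. Because
\[
\frac1{1+\tau}-\frac12\ge\frac{1-\tau}4\ge c\min\Big(1,\frac{b'-b}{L}\Big),
\]
we obtain
\[
E_\theta Y_bY_{b'}\le C(q_b+q_{b'})e^{-c\min(b'-b,\,L)}+Ct_b^{-1/4}.
\]
For a fixed index, the exponential factors of its partners sum to at most $C+CL(\ln L)e^{-cL}\le C$. Finally $\sum_bt_b^{-1/4}L_{t_b}\ln L_{t_b}<\infty$ by \eqref{eq:times}.
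\end{proof}

\section{The test for an arbitrary prior}\label{sec:main}

\begin{theorem}\label{thm:main}
Consider a regular exponential family in $\R^d$, a function $\psi$ satisfying Assumption \ref{ass}, and any compactly supported prior $\mu$.
\begin{enumerate}
\item[(a)] (Validity) If $J(\mu)<\infty$, some estimator attains $\psi$ at $\mu$-almost every $\theta$.
\item[(b)] (Sharpness) If $J(\mu|_F)=\infty$ for every compact $F$ with $\mu(F)>0$, every estimator misses $\psi$ at $\mu$-almost every $\theta$.
\item[(c)] Some estimator attains $\psi$ at $\mu$-almost every $\theta$ if and only if $J(\mu')<\infty$ for some prior $\mu'$ with the same null sets as $\mu$.
\end{enumerate}
\end{theorem}

\subsection{Validity}

Since $r_n$ is decreasing, the two parts of Lemma \ref{lem:witness} give $R_\mu(n')\le CR_\mu(n)+\varepsilon_n$ whenever $t_b\le n'\le n\le t_{b+1}$. Together with \eqref{eq:times} this shows that
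\begin{equation}\label{eq:discrete}
J(\mu)<\infty\iff\sum_bR_\mu(t_b)<\infty .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $U_b$ be given by Lemma \ref{lem:witness}(b) with $n=t_{b+1}$ and $n'=t_b$. Put $T_n=U_b$ for $t_b\le n<t_{b+1}$. An error during this period implies $\rho(\theta,U_b)>r_{t_{b+1}}$. Under the joint law of $\theta$ and the observations, this event has measure at most $CR_\mu(t_{b+1})+\varepsilon_{t_{b+1}}$. These numbers are summable, and the Borel--Cantelli lemma applies.
\end{proof}

\subsection{Sharpness}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
By inner regularity and the monotonicity of $J$, the hypothesis extends to all Borel sets of positive measure. Fix such a set $F$, an estimator $T$ and an index $b_0$. Let $\tilde\mu=\mu|_F/\mu(F)$.

We construct decreasing sets $F_b$, starting from $F_{b_0}=F$. Given $F_b$, apply Lemma \ref{lem:witness} at time $t_b$ to $\tilde\mu|_{F_b}$. Call the resulting functions $f_{b,Q}$ and $q_b$, and set them equal to zero outside $F_b$. Put
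\[
F_{b+1}=\{\theta\in F_b:q_{b_0}(\theta)+\dots+q_b(\theta)\le1\},\qquad F_\infty=\bigcap_bF_b .
\]
Since $q_b\le1$, we have $\sum_bq_b(\theta)\le2$ for every $\theta$. By Lemma \ref{lem:witness}(b),
\[
\sum_{b\ge b_0}R_{\tilde\mu|_{F_\infty}}(t_b)\le\sum_{b\ge b_0}\Big(C\int q_b\,d\tilde\mu+\varepsilon_{t_b}\Big)<\infty .
\]
The hypothesis and \eqref{eq:discrete} give $\tilde\mu(F_\infty)=0$. Consequently $\sum_bq_b>1$ holds $\tilde\mu$-almost everywhere.

Draw $\theta$ from $\tilde\mu$ and the observations from $P_\theta$, and let
\[
N=\sum_{b\ge b_0}\sum_Qf_{b,Q}(\theta)\,\one\{\bx_{t_b}\in Q\}\,\one\{\rho(\theta,T_{t_b})>r_{t_b}\}.
\]
Lemma \ref{lem:witness}(a) gives $EN\ge c$. Dropping the last indicator and applying Lemma \ref{lem:second} for each $\theta$ gives $EN^2\le C$. By the Cauchy--Schwarz inequality, $T$ errs at some time $n\ge t_{b_0}$ with probability at least a constant $c_0>0$ that does not depend on $F$, $T$ or $b_0$. Let $b_0\to\infty$. Since $F$ was arbitrary, every estimator satisfies
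\begin{equation}\label{eq:c0}
P_\theta(W_\theta(T))\le1-c_0\qquad\text{for $\mu$-almost every }\theta .
\end{equation}

It remains to replace $1-c_0$ by zero. For $w\in(\R^d)^m$, apply \eqref{eq:c0} to the estimator given by $T_n(w,x_{m+1},\dots,x_n)$ for $n>m$. The laws of $(x_1,\dots,x_m)$ under different $\theta$ are mutually equivalent. By Fubini's theorem, for $\mu$-almost every $\theta$ we therefore have
\[
P_\theta\big(W_\theta(T)\mid x_1,\dots,x_m\big)\le1-c_0\qquad P_\theta\text{-a.s., for all }m .
\]
By L\'evy's zero-one law the left-hand side converges to the indicator of $W_\theta(T)$. Hence $P_\theta(W_\theta(T))=0$.
\end{proof}

\subsection{Equivalent priors}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Sufficiency is (a). Conversely, suppose that $\psi$ is attained $\mu$-almost everywhere. By (b), every Borel set of positive measure contains a compact set $F$ of positive measure with $J(\mu|_F)<\infty$. By exhaustion, countably many disjoint such sets $F_1,F_2,\dots$ carry $\mu$.

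Chebyshev's inequality gives $n_1<n_2<\cdots$ with the following property. For $n\ge n_k$ and $\theta\in F_1\cup\dots\cup F_k$, choosing among $p(F_1),\dots,p(F_k)$ the set closest to $\bx_n$ identifies the piece containing $\theta$, except with probability $n^{-1/2}$. We then use a nearly optimal estimate for the chosen piece. For $\mu'=\sum_kw_k\mu|_{F_k}$ with $0<w_k\le1$, this gives
\[
R_{\mu'}(n)\le\sum_kw_kR_{\mu|_{F_k}}(n)+n^{-1/2}+\sum_{k:\,n_k>n}w_k .
\]
So $J(\mu')\le C+C\sum_kw_k(J(\mu|_{F_k})+n_k)$, which is finite if $w_k$ decreases fast enough.
\end{proof}

\section{Rates implied by the concentration of a prior on the line}\label{sec:line}

From now on $d=1$. We take the Fisher arclength $\int^\theta\sqrt{\varphi''}$ as the parameter and denote it by $\theta$ again. For a coin, $\theta=2\arcsin\sqrt p$. In this coordinate
\begin{equation}\label{eq:arc}
\rho(\theta,a)=|\theta-a|\,\big(1+O(|\theta-a|)\big)\qquad\text{as }a\to\theta,
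\end{equation}
uniformly on $K$.

Let $\hat\theta_n$ be the maximum likelihood estimate, defined by $p(\hat\theta_n)=\bx_n$. It is increasing in $\bx_n$. When $\bx_n-p(\theta)=O(r_n)$, the variable $\sqrt n(\hat\theta_n-\theta)$ differs from the standardized sample mean by $O(L_n/\sqrt n)$. So by \eqref{eq:BE}, for intervals $A\subset[-2\psi(n),2\psi(n)]$,
\begin{equation}\label{eq:mle}
P_\theta\big(\sqrt n(\hat\theta_n-\theta)\in A\big)=N(0,1)(A)+O(n^{-1/3}).
\end{equation}

\subsection{An explicit form of the test}

Let $\ell_j$ be the least power of two that is at least $\ln j$. Put $\delta_j=2^{-j}/\ell_j$ and $D_{j,i}=[i\delta_j,(i+1)\delta_j)$, and define
\[
h_j(m)=\sum_i\sqrt{\mu(D_{j,i})\,\mu(D_{j,i+m})},\qquad
H_j(\mu)=\sum_{m=\ell_j}^{4\ell_j}h_j(m).
\]
Thus $h_j(m)\le1$ is the Hellinger affinity, at resolution $\delta_j$, between $\mu$ and its translate by $m\delta_j$. Put also
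\[
\psi_j=\psi(4^j),\qquad g_j=e^{-\psi_j^2/2}/\psi_j .
\]
Assumption \ref{ass} gives $\psi_j^2\sim2\ln j\asymp\ell_j$ and $g_j\le(\ln j)^C/j$.

\begin{theorem}\label{thm:affinity}
For a regular one-parameter exponential family, $\psi$ satisfying Assumption \ref{ass} and any compactly supported prior $\mu$,
\[
J(\mu)<\infty\iff\sum_jH_j(\mu)\,\frac{e^{-\psi_j^2/2}}{\psi_j}<\infty .
\]
Hence this series may replace $J$ in all three parts of Theorem \ref{thm:main}.
\end{theorem}

We drop the index from $\ell_j$ and $\delta_j$ when $j$ is clear. For $\ell/2\le k\le4\ell$ define the block
\[
B_{j,k}=\Big\{n:k\le\frac{2\psi_j}{\delta\sqrt n}<k+1\Big\}.
\]
For large $j$ and $n\in B_{j,k}$ we have $n\asymp4^j\psi_j^2$. Hence $4^j\le n\le j4^j$, and
\begin{equation}\label{eq:block}
2r_n\ge k\delta,\qquad\sqrt n\,\delta\asymp1/\psi_j,\qquad\sum_{n\in B_{j,k}}\frac{\psi(n)^2}{n}\asymp1 .
\end{equation}
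Every $n$ lies in a bounded number of blocks. Call a block \emph{central} if $\ell+2\le k\le3\ell$. Since $\psi_{j+1}/\psi_j\to1$, the central blocks cover all large $n$.

Call $j$ \emph{good} if $\psi(j4^j)^2\le\psi_j^2+1$. For large good $j$,
\begin{equation}\label{eq:good}
2r_n\le(k+1)\delta\Big(1+\frac1{2\psi_j^2}\Big)\le(k+4)\delta\qquad(n\in B_{j,k}).
\end{equation}
With $u=\lceil\ln2M\rceil$, the number of indices in $[M,2M]$ that are not good is at most $\sum_{j=M}^{2M}(\psi_{j+u}^2-\psi_j^2)=O(\ln^2M)$. Therefore
\begin{equation}\label{eq:bad}
\sum_{j\text{ not good}}\frac{(\ln j)^C}{j}<\infty\qquad\text{for every }C .
\end{equation}

We now build an estimate from pairwise tests, in the manner of Le Cam and Birg\'e \cite{Birge}. Give the intervals $D_{j,i}$ weights $w_i\ge0$, which vanish unless the interval meets $K$. Let $n$ belong to a central block $B_{j,k}$. Say that $i'$ \emph{beats} $i$ if $|i-i'|\ge k-2$ and
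\[
w_{i'}e^{-n(\hat\theta_n-i'\delta)^2/2}\ge w_ie^{-n(\hat\theta_n-i\delta)^2/2}.
\]
If $\hat\theta_n$ does not exist, regard every $i$ as beaten.

Two unbeaten indices differ by at most $k-3$. So the convex hull of the unbeaten intervals of positive weight has length at most $(k-2)\delta$. Let $U$ be its midpoint, or a fixed point of $K$ if the hull is empty. By \eqref{eq:arc} and \eqref{eq:block}, if $\theta\in K$ lies in one of these intervals, then $\rho(\theta,U)\le r_{n'}$ for \emph{every} $n'\in B_{j,k}$.

\begin{lemma}\label{lem:tests}
If $j$ is large, $\theta\in K\cap D_{j,i}$ and $w_i>0$, then
\[
P_\theta(i\text{ is beaten})\le Cg_j\sum_{|m|\ge k-2}e^{-c(|m|-k)}\sqrt{\frac{w_{i+m}}{w_i}}+Cj^{-1.1}.
\]
\end{lemma}

\begin{proof}
Put $X=\sqrt n(\hat\theta_n-i\delta)$, $v_m=\sqrt n|m|\delta/2$ and $y_m=\ln(w_i/w_{i+m})/(2v_m)$. For $|m|\ge k-2$, the index $i+m$ beats $i$ exactly when $\operatorname{sign}(m)X\ge v_m+y_m$. So the values of $X$ at which $i$ is beaten form a union of at most two half-lines.

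By Lemma \ref{lem:cells}(a), $\hat\theta_n$ exists and $|X|\le1.2\psi_j$, except with probability $Cj^{-1.1}$. On this range the shift $\sqrt n(\theta-i\delta)=O(1/\psi_j)$ changes the normal density by a bounded factor. By \eqref{eq:mle}, the probability in question is at most $C\sum_m\bar\Phi(v_m+y_m)+Cj^{-1.1}$, where $\bar\Phi$ is the standard normal tail.

Integrating the inequality $e^{-x^2/2}\le e^{v^2/2-vx}$ gives, for $v>0$ and every real $y$,
\[
\bar\Phi(v+y)\le v^{-1}e^{-v^2/2-vy}.
\]
Here $e^{-v_my_m}=\sqrt{w_{i+m}/w_i}$. Moreover $v_m\ge\psi_j|m|/(k+1)$ and $\psi_j^2\asymp k$. Hence $v_m\ge\psi_j/2$ and $v_m^2\ge\psi_j^2+c(|m|-k)-C$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:affinity}]
Take $w_i=\mu(D_{j,i})$ in Lemma \ref{lem:tests} and integrate. For $n$ in a central block $B_{j,k}$,
\[
R_\mu(n)\le Cg_j\sum_{m\ge k-2}e^{-c(m-k)}h_j(m)+Cj^{-1.1}.
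\]
By \eqref{eq:block}, the central blocks with index $j$ contribute at most $Cg_j(H_j(\mu)+e^{-c\ell})+C\ell j^{-1.1}$ to $J(\mu)$. The terms not containing $H_j(\mu)$ are summable. This proves one implication.

For the other we pair $\mu$ with a translate, as in the Ziv--Zakai bound \cite{ZZ}. Let $j$ be large and good, $\ell\le m\le4\ell$ and $n\in B_{j,m-6}$. By \eqref{eq:good}, the intervals $D=D_{j,i}$ and $D'=D_{j,i+m}$ are at least $2r_n+\delta$ apart. By \eqref{eq:arc}, any estimate therefore errs for all of $D\cap K$ or for all of $D'\cap K$.

Suppose that both intervals have positive mass and that $y=\ln(\mu(D)/\mu(D'))/(2\psi_j)$ lies in $[-1,1]$. Consider the event
\[
G=\{\psi_j+y\le\sqrt n(\hat\theta_n-i\delta)\le\psi_j+y+1/\psi_j\}.
\]
Since $\sqrt n\,m\delta=2\psi_j+O(1/\psi_j)$, \eqref{eq:mle} gives $P_\theta(G)\asymp g_je^{-\psi_jy}$ on $D\cap K$ and $P_\theta(G)\asymp g_je^{\psi_jy}$ on $D'\cap K$. The integral of $P_\theta(G)$ over either interval is thus of order $g_j\sqrt{\mu(D)\mu(D')}$. As in Lemma \ref{lem:cells}(c), the conditional laws of the sample given $G$ are comparable for all these $\theta$. Hence every estimator satisfies
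\[
\int_{D\cup D'}P_\theta\big(\rho(\theta,T_n)>r_n\big)\,\mu(d\theta)\ge cg_j\sqrt{\mu(D)\mu(D')}.
\]

For all other pairs, $\sqrt{\mu(D)\mu(D')}\le e^{-\psi_j}(\mu(D)+\mu(D'))$. Each interval occurs in two pairs, so summing over $i$ gives
\[
R_\mu(n)\ge cg_j\big(h_j(m)-2e^{-\psi_j}\big).
\]
Now sum over $n$, $m$ and good $j$, using \eqref{eq:block} and $\sum_jg_j\ell_je^{-\psi_j}<\infty$. If $J(\mu)<\infty$, the sum of $g_jH_j(\mu)$ over good $j$ is finite. The other indices are covered by \eqref{eq:bad}, because $H_j(\mu)\le4\ell_j$.
\end{proof}

\subsection{Ahlfors regular priors}

Let $0<\alpha\le1$. A prior $\mu$ with nonempty support $E$ is \emph{$\alpha$-regular} if $\mu([\theta-u,\theta+u])\asymp u^\alpha$ for $\theta\in E$ and $0<u\le1$. This property does not depend on the choice of smooth coordinate. The uniform prior has $\alpha=1$, and the natural measures on symmetric Cantor sets give every $\alpha\in(0,1)$. For a regular prior, our constants may also depend on $\mu$.

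We use two facts. First, comparing masses shows that for $u\le u'\le1$ the part of $E$ in an interval of length $u'$ can be covered by $C(u'/u)^\alpha$ intervals of length $u$. Second, $I_\beta(\psi)$ is finite if and only if $\sum_j\psi_j^\beta e^{-\psi_j^2/2}$ is. The terms of this series eventually decrease, so it may be restricted to any infinite set of indices with bounded gaps.

\begin{lemma}\label{lem:pairs}
Let $\mu$ be $\alpha$-regular and let $F\subset E$ be compact with $\mu(F)>0$. Put
\[
\Pi_j(F)=(\mu\times\mu)\{(\theta,\theta')\in F^2:1.5\cdot2^{-j}\le\theta'-\theta\le3\cdot2^{-j}\}.
\]
Then $\Pi_j(F)\ge c\mu(F)2^{-j\alpha}$ for an infinite set of $j$ with bounded gaps.
\end{lemma}

\begin{proof}
By regularity there is an integer $u$ such that, for every $\theta\in E$, the points at distance between $2^{-j-u}$ and $2^{-j}$ from $\theta$ carry at least half the mass of $[\theta-2^{-j},\theta+2^{-j}]$. By the density theorem \cite[Chapter 2]{Mattila}, for large $j$ the set $F$ carries three quarters of the mass of this interval for all $\theta$ in a subset of $F$ of measure at least $\mu(F)/2$. So the pairs in $F^2$ at such distances have measure at least $c\mu(F)2^{-j\alpha}$. This measure is at most $2(\Pi_{j+1}(F)+\dots+\Pi_{j+u+1}(F))$.
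\end{proof}

\begin{theorem}\label{thm:regular}
Consider a regular one-parameter exponential family, $\psi$ satisfying Assumption \ref{ass}, and an $\alpha$-regular prior $\mu$ with compact support $E$.
\begin{enumerate}
\item[(a)] If $I_{2\alpha-1}(\psi)<\infty$, one estimator attains $\psi$ at every $\theta\in E$.
\item[(b)] If $I_{2\alpha-1}(\psi)=\infty$, every estimator misses $\psi$ at $\mu$-almost every $\theta$.
\end{enumerate}
For $\psi_{(\kappa)}$, case (a) occurs exactly when $\kappa>1+2\alpha$.
\end{theorem}

\begin{proof}
(a) Let $w_i=1$ if $D_{j,i}$ meets $E$, and $w_i=0$ otherwise. For each large $n$ choose a central block containing it, and let $T_n$ be the estimate $U$ computed at the first time of that block.

Fix $\theta\in E$ and let $\theta\in D_{j,i}$. At most $C\ell^\alpha$ of the weights $w_{i+m}$ with $|m|\le4\ell$ are nonzero. By Lemma \ref{lem:tests}, the probability that $i$ is beaten at the start of some central block with index $j$ is at most $Cg_j\ell^\alpha+C\ell j^{-1.1}$. Since $g_j\ell^\alpha\asymp\psi_j^{2\alpha-1}e^{-\psi_j^2/2}$, the Borel--Cantelli lemma applies.

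(b) Let $F\subset E$ be compact with $\mu(F)>0$. Each $D_{j,i}$ has mass at most $C\delta^\alpha$. Hence
\[
H_j(\mu|_F)\ge c\delta^{-\alpha}\sum_{m=\ell}^{4\ell}\sum_i\mu(F\cap D_{j,i})\,\mu(F\cap D_{j,i+m})\ge c\delta^{-\alpha}\Pi_j(F).
\]
By Lemma \ref{lem:pairs} this is at least $c\mu(F)\ell^\alpha$ on a set of indices with bounded gaps. So $\sum_jg_jH_j(\mu|_F)=\infty$, and Theorems \ref{thm:affinity} and \ref{thm:main}(b) apply.
\end{proof}

\subsection{Hausdorff dimension of the set of superefficiency}

The next theorem assumes no regularity of the parameter set.

\begin{theorem}\label{thm:dimension}
Consider a regular one-parameter exponential family and $\psi=\psi_{(\kappa)}$ with $1\le\kappa\le3$. For every estimator $T$,
\[
\dim_H\{\theta:P_\theta(W_\theta(T))>0\}\le\frac{\kappa-1}{2}.
\]
Some estimator attains $\psi_{(\kappa)}$ at every point of a set of exactly this Hausdorff dimension.
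\end{theorem}

\begin{proof}
For the second assertion, a constant estimator suffices if $\kappa=1$. Otherwise place $\alpha_k$-regular compact sets in disjoint open intervals, where $\alpha_k$ increases strictly to $(\kappa-1)/2$. When $\hat\theta_n$ lies in the $k$th interval, use the estimator of Theorem \ref{thm:regular}(a) for the $k$th set. This works because $\hat\theta_n\to\theta$ almost surely.

Suppose that the first assertion fails. The set in question is Borel, so Frostman's lemma \cite[Theorem 8.8]{Mattila} applies. It gives $\alpha>(\kappa-1)/2$ and a probability measure $\mu$, carried by a compact subset of this set, with $\mu(D)\le C|D|^\alpha$ for all intervals $D$. Normalized restrictions of $\mu$ have the same property with other constants. By Theorems \ref{thm:main}(b) and \ref{thm:affinity}, we reach a contradiction if we show $\sum_jg_jH_j(\mu)=\infty$ for every such measure. Constants below may depend on $\mu$.

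We use entropy averages over scales, a device familiar from \cite{HS}. Let $\mathcal E_j$ be the entropy of $\mu$, in bits, on the dyadic intervals of length $2^{-j}$. Then $\alpha j-C\le\mathcal E_j\le j+C$. Fix $\beta$ with $(\kappa-1)/2<\beta<\alpha$ and an integer $\Lambda\ge2$ with $(\alpha\Lambda-1)/(\Lambda-1)>\beta$. Let $k$ be large, and let $[M,2\Lambda M]$ be a range of indices on which $\ell_j=2^k$. Telescoping gives
\begin{equation}\label{eq:entropy}
\frac1{(\Lambda-1)M}\sum_{M\le j<\Lambda M}(\mathcal E_{j+k}-\mathcal E_j)\ge\frac{k(\alpha\Lambda M-M-k-C)}{(\Lambda-1)M}\ge\beta k .
\end{equation}

By Jensen's inequality, a probability vector $(a_i)$ with entropy $\mathcal E$ satisfies $(\sum_i\sqrt{a_i})^2\ge2^{\mathcal E}$. Apply this within each dyadic interval $D$ of length $2^{-j}$, and use Jensen's inequality once more. We get
\[
2^{\mathcal E_{j+k}-\mathcal E_j}\le\sum_D\Big(\sum_{D_{j,i}\subset D}\sqrt{\mu(D_{j,i})}\Big)^2\le3+2\sum_{m=2}^{2^k}h_j(m).
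\]

Let $1\le u\le k$ and $2^{k-u}<m\le2^{k-u+1}$. Split $D_{j,i}$ and $D_{j,i+m}$ into intervals of the form $D_{j+u,i'}$. The indices of two pieces, one from each, differ by a number in $[2^k,3\cdot2^k]$. By subadditivity of the square root, the sum of $h_j(m)$ over these $m$ is at most $H_{j+u}(\mu)$. Thus
\[
2^{\mathcal E_{j+k}-\mathcal E_j}\le3+2\sum_{u=1}^kH_{j+u}(\mu)\qquad(M\le j<\Lambda M).
\]
Summing over $j$, and using \eqref{eq:entropy} and convexity, we find
\[
\sum_{M\le j\le2\Lambda M}H_j(\mu)\ge cM2^{\beta k}/k .
\]

On this range $g_j\asymp M^{-1}2^{-k(\kappa+1)/2}$. The set $\{j:2^{k-1}<\ln j\le2^k\}$ contains at least $c2^k$ disjoint ranges of this form. Together they contribute at least $c2^{k(\beta-(\kappa-1)/2)}/k$ to $\sum_jg_jH_j(\mu)$, and this tends to infinity with $k$.
\end{proof}

\section{Rates forced by Bayesian strategies}\label{sec:bayes}

We return to the coin-tossing game and identify a price $p$ with $\theta=2\arcsin\sqrt p$. Here we put $\hat\theta_n=2\arcsin\sqrt{\bx_n}$ also when $\bx_n\in\{0,1\}$. Theorem \ref{thm:regular} determines when some strategy of Skeptic weakly forces $W_\theta(T)$ for a suitable $T$. For Bayesian strategies the test is different.

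\begin{theorem}\label{thm:bayes}
In the coin-tossing game, let $\psi$ satisfy Assumption \ref{ass} and let $\mu$ be an $\alpha$-regular prior whose support $E$ is a compact set of prices in $(0,1)$.
\begin{enumerate}
\item[(a)] If $I_\alpha(\psi)<\infty$, there is an estimator $T$ such that for every $\theta\in E$ some Bayesian strategy weakly forces $W_\theta(T)$.
\item[(b)] If $I_\alpha(\psi)=\infty$, then for every estimator $T$ and $\mu$-almost every $\theta$, no Bayesian strategy weakly forces $W_\theta(T)$.
\end{enumerate}
For $\psi_{(\kappa)}$, case (a) occurs exactly when $\kappa>2+\alpha$.
\end{theorem}

\begin{proof}[Proof of (a)]
Use the estimator from the proof of Theorem \ref{thm:regular}(a), and let $\theta\in E\cap D_{j,i}$. Let $\Xi_j$ consist of the two points $(i\pm2\ell)\delta$ and the points $(i+m/2)\delta$ with $\ell\le|m|\le4\ell$ and $w_{i+m}=1$. By regularity, $\Xi_j$ is covered by $C\psi_j^\alpha$ intervals of length $2^{-j}/\psi_j$.

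For each large $j$, spread the mass $a_je^{-\psi_j^2/2}$ uniformly over the bets $\eta$ corresponding to each of these intervals. As in \cite{SMT}, choose $a_j\to\infty$ so slowly that the total mass is finite. Let $\pi$ be the normalized measure.

Suppose that $i$ is beaten at the first time $n$ of a central block $B_{j,k}$. The nonzero weights are equal, so there is a point $\xi\in\Xi_j$ between $\theta$ and $\hat\theta_n$ with $|\xi-\theta|\ge(k-4)\delta/2$. Let $\zeta$ be the price corresponding to $\xi$. By \eqref{eq:arc}, $n\,\kl(\zeta,p)\ge\psi_j^2/2-C$.

Every $\eta$ in a covering interval that contains $\xi$ lies on the same side of $p$ as $\zeta$ and satisfies $n\,\kl(\zeta,\eta)\le C$. The capital \eqref{eq:constant} is monotone in $\bx_n$, so it is at least its value at $\bx_n=\zeta$. Thus $e_n(\eta)\ge ce^{\psi_j^2/2}$, and $\cK_n^\pi\ge ca_j$. On a path outside $W_\theta(T)$ this occurs for arbitrarily large $j$.
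\end{proof}

\begin{proof}[Proof of (b)]
Suppose that, for $\theta$ in a subset of $E$ of positive outer measure, a Bayesian strategy $\pi_\theta$ weakly forces $W_\theta(T)$. We show that $I_\alpha(\psi)<\infty$.

\emph{Step 1: a common starting history.}
Let $\Gamma$ be a large constant, to be fixed in Step 2. Call a history of length $t$ \emph{safe} for $\theta$ if $|S_t-tp|\le1$ and the capital of $\pi_\theta$ never exceeds $\Gamma$ along it. The empty history is safe.

If every safe history had a safe extension containing a new error for $\theta$, Reality could produce infinitely many errors while keeping the capital bounded. So some safe history has no such extension. There are countably many histories. Hence one history $\omega$ has this property for all $\theta$ in a set $F_0$ of positive outer measure.

\emph{Step 2: one of two nearby prices must bet on their midpoint.}
Let $j$ be large and good, and let $\theta,\theta'\in F_0$ with $2^{-j}\le|\theta-\theta'|\le4\cdot2^{-j}$. Let $p,p'$ be their prices and $\zeta=\zeta(\theta,\theta')$ the price of $(\theta+\theta')/2$. Take $n\in B_{j,k}$ with $k=\lfloor|\theta-\theta'|/\delta\rfloor-5$. By \eqref{eq:good} and \eqref{eq:arc},
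\[
|\theta-\theta'|\ge2r_n+\delta,\qquad\max\{n\,\kl(\zeta,p),\,n\,\kl(\zeta,p')\}\le\psi_j^2/2+C .
\]

Since $\zeta$ lies between $p$ and $p'$, we have $|S_t-t\zeta|\le1$ at the end of $\omega$. Extend $\omega$ to length $n$ while preserving this inequality. At time $n$ the estimator errs for $\theta$ or for $\theta'$. Say it errs for $\theta$, and say $p<p'$; the other cases are symmetric.

For large $j$ we have $S_n-np>1$. Continue the history with zeros until $0\le S_t-tp\le1$. During this continuation the bets $\eta\ge p$ do not gain, and the bets $\eta<p$ have capital at most one, because $\bx_t\ge p$. The extended history contains a new error, so it is not safe for $\theta$. Therefore
\begin{equation}\label{eq:rich}
\cK_t^{\pi_\theta}>\Gamma-1\qquad\text{for some $t$ between the length of $\omega$ and $n$.}
\end{equation}

Put $\Delta(\eta)=\kl(\zeta,p)-\kl(\zeta,\eta)$. Whenever $t\le n$ and $|S_t-t\zeta|\le1$,
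\begin{equation}\label{eq:line}
e_t(\eta)\le C\big(1+e^{n\Delta(\eta)}\big).
\end{equation}
Indeed, $e_t(\eta)$ is bounded for bounded $t$. For larger $t$ the frequency $\bx_t$ stays in a compact subinterval of $(0,1)$, so $e_t(\eta)\le1$ for $\eta$ outside a fixed compact subinterval of $(0,1)$. Inside that interval, $\ln e_t(\eta)=t\Delta(\eta)+O(1)$.

If $|\eta-p|\le2^{-j}/j$, then $n\Delta(\eta)\le Cn4^{-j}/j\le1$. For all $\eta$, Pinsker's inequality gives $n\Delta(\eta)\le\psi_j^2/2+C-2n(\eta-\zeta)^2$. Choose $c_1$ with $2n\ge c_14^j\psi_j^2$ on all blocks, and define
\[
G_j(\theta,\theta')=\int_{|\eta-p|>2^{-j}/j}\exp\big(-c_14^j\psi_j^2(\eta-\zeta(\theta,\theta'))^2\big)\,\pi_\theta(d\eta).
\]
Then \eqref{eq:rich} and \eqref{eq:line} give $\Gamma-1\le C+Ce^{\psi_j^2/2}G_j(\theta,\theta')$, where $C$ does not depend on $\Gamma$ or $\omega$. Take $\Gamma=2C+1$. Allowing for either of the two errors, we have proved
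\begin{equation}\label{eq:pair}
G_j(\theta,\theta')+G_j(\theta',\theta)\ge e^{-\psi_j^2/2}.
\end{equation}

\emph{Step 3: adding up the mass.}
Let $F$ be the closure of $F_0$, so that $\mu(F)>0$. Fix a large $M$. Let $\tilde\mu$ be the image of $\mu|_F$ under a Borel map into a finite subset of $F_0$ that moves points by at most $8^{-M}$. This avoids any assumption on the measurability of $\theta\mapsto\pi_\theta$. Intervals of length $u\ge8^{-M}$ still have $\tilde\mu$-mass at most $Cu^\alpha$.

For large good $j\le M$, \eqref{eq:pair} gives
\begin{equation}\label{eq:sum}
\Pi_j(F)e^{-\psi_j^2/2}\le\iint_{2^{-j}\le|\theta-\theta'|\le4\cdot2^{-j}}G_j(\theta,\theta')\,\tilde\mu(d\theta')\,\tilde\mu(d\theta).
\end{equation}
On this domain $|\zeta-p|$ lies in an interval $V_j=[c2^{-j},C2^{-j}]$. Write the Gaussian kernel in $G_j$ as a product of two equal factors. The map $\theta'\mapsto\zeta$ is bi-Lipschitz, so one factor has $\tilde\mu(d\theta')$-integral at most $C(2^{-j}/\psi_j)^\alpha$. The other, together with the restriction on $\eta$, is at most $\chi_j(|\eta-p|)$, where
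\[
\chi_j(u)=\one\{u>2^{-j}/j\}\exp\big(-\tfrac12c_14^j\psi_j^2\operatorname{dist}(u,V_j)^2\big).
\]

We claim that $\sum_j\chi_j(u)$ is bounded uniformly in $u$. There are boundedly many $j$ with $c/2\le2^ju\le2C$. The indices with $2^ju>2C$ have $\chi_j(u)\le\exp(-c'4^ju^2)$ for a constant $c'>0$, and these terms have a bounded sum. The indices with $1/j<2^ju<c/2$ lie within $O(\ln j_*)$ of the largest one, $j_*$, and each contributes at most $j^{-c'}$. This proves the claim.

Multiply \eqref{eq:sum} by $(2^j\psi_j)^\alpha$ and sum. Each $\pi_\theta$ has mass one, so
\[
\sum_{j\le M,\ j\text{ large and good}}2^{j\alpha}\,\Pi_j(F)\,\psi_j^\alpha e^{-\psi_j^2/2}\le C ,
\]
uniformly in $M$. By Lemma \ref{lem:pairs} and \eqref{eq:bad}, the series $\sum_j\psi_j^\alpha e^{-\psi_j^2/2}$ converges along a set of indices with bounded gaps. Hence $I_\alpha(\psi)<\infty$.
\end{proof}

For example, let the price lie in a copy of the middle-thirds Cantor set inside $(0,1)$, so that $\alpha=\ln2/\ln3$. The three critical coefficients are $1+2\alpha\approx2.26$, $2+\alpha\approx2.63$ and $3$. For $\kappa=5/2$ there is an estimator whose error bound Skeptic can weakly force at every price in the set. At almost every such price, with respect to the Cantor measure, no mixture of constant-proportion strategies can do so, whichever estimator is fixed.

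\section{Discussions}\label{sec:disc}

The EFKP integral can be read as the mass of a prior on bets, as in \cite{SMT}, or as a sum of fixed-sample Bayes risks, as in \eqref{eq:J}. The two readings agree for $\alpha=1$, and the proofs show why they differ otherwise. At scale $2^{-j}$ an unrestricted Skeptic guards against about $\psi_j^{2\alpha}$ competing prices, at a cost of $e^{-\psi_j^2/2}/\psi_j$ each. One constant-proportion bet covers a range of prices that is $\psi_j$ times wider and costs $\psi_j$ times more. When $\alpha<1$, most of that range contains no competitor.

Three questions remain. First, Theorem \ref{thm:main} holds in every finite dimension, but we have evaluated $J(\mu)$ geometrically only for $d=1$. For $d\ge2$, Lemma \ref{lem:witness} involves configurations of $d+1$ parameters, and we do not know which geometric quantity replaces $H_j$. Second, Theorem \ref{thm:dimension} identifies the critical Hausdorff dimension but not the critical gauge function. Third, Assumption \ref{ass} excludes boundaries far below the iterated-logarithm scale, which are attainable under sufficiently thin priors. Our proofs neglect pairs of parameters with very unequal prior mass, and a test for those boundaries would have to account for them.

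\end{document}
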